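# A Short Proof of the Learnability of Terminal-Free E-Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reidenbach showed that the terminal-free E-pattern languages over three or more letters are inferrable from positive data. We give a short, self-contained proof of this theorem. Its only combinatorial lemma is a pigeonhole argument, which yields both the inclusion criterion for these languages and their telltales.

## 1 Introduction

A *pattern* is a finite string of variables and terminal symbols, and its language consists of the words obtained by consistently replacing the variables with terminal words (cf. [Ang79]). If the empty word is an admissible replacement, one speaks of an *E-pattern language* (cf. [Shi82]). For instance, the *terminal-free* pattern $x_1x_1x_2x_2$ generates $\mathtt{ababcc}$ and $\mathtt{aa}$, but not $\mathtt{abba}$.

Whether the terminal-free E-pattern languages can be learned in Gold's model (cf. [Gol67]) depends on the terminal alphabet. They are learnable over unary and infinite alphabets (cf. [Mit98]) and not learnable over binary ones (cf. [Rei02]). The main theorem of [Rei04] states that they are learnable over all remaining alphabets.

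The proof in [Rei04] encodes every variable by three segments from $\mathtt{ab}^+\mathtt{a}$ and inserts a marker $\mathtt{c}$ into the code of one variable. It must then show that every substitution generating the same word leaves the middle of each code with its original variable. This takes a structure theorem for patterns, the notion of a significant substitution, and a four-step procedure that rearranges decompositions of the pattern. The journal version [Rei08] exploits a connection with fixed points of morphisms, and related techniques are developed in [FRS06] and [RS11]. These arguments, too, work by locating a central part of each code. (Our account of the methods of these three papers is from memory; no proof below depends on it.)

In the present paper we avoid this localisation problem: *the marked variable is encoded by the letter $\mathtt{c}$ alone*. A single letter cannot be split, so the marker is decoded together with the other variables, and nothing has to be proved about its surroundings. To the best of our knowledge, this choice of words and the resulting proof are new.

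The remaining ideas are borrowed. Using so many segments that one of them is never split is the classical technique for the inclusion problem (cf. [Fil88], [JSSY95] and, for patterns with terminals, [OU97]). Decoding unsplit segments into a morphism that fixes the pattern is an idea that we recall from [Rei08]. The use of one marked word per variable, and the recovery of the pattern from the markers, follow Theorem 4 of [Rei04]. The learning strategy is Angluin's (cf. [Ang80]). We assume none of these results and prove everything that we need.

## 2 Definitions and Preliminary Results

Let $\Sigma$ be a finite alphabet and $X=\{x_1,x_2,\dots\}$ a set of *variables* disjoint from $\Sigma$. We write $e$ for the empty word, $|w|$ for the length of a word $w$, and $|w|_s$ for the number of occurrences of a symbol $s$ in $w$.

From now on, *pattern* means terminal-free pattern, i.e. a word in $X^*$, and $\mathrm{var}(\alpha)$ is the set of variables occurring in $\alpha$. A *substitution* is a morphism $X^*\to\Sigma^*$; all other morphisms map $X^*$ to $X^*$. The language of $\alpha$ is
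$$L(\alpha):=\{\sigma(\alpha)\mid \sigma \text{ is a substitution}\},$$
and $\mathrm{ePAT}_{\mathrm{tf},\Sigma}$ is the class of all such languages.

A *text* for $L$ is a sequence $t(0),t(1),\dots$ whose set of terms is $L$. A *strategy* is a total computable function from finite sequences of words to patterns. A class of languages belongs to LIM-TEXT if there is a strategy with the following property: for every $L$ in the class and every text for $L$, its outputs on the initial segments of the text converge to a single pattern generating $L$.

We call $\alpha$ *(morphically) primitive* if every morphism $f$ with $f(\alpha)=\alpha$ satisfies $f(x)=x$ for all $x\in\mathrm{var}(\alpha)$. This property is decidable by exhaustive search, since each such $f(x)$ is a subword of $\alpha$. Likewise, it is decidable whether $w\in L(\alpha)$.

We need two well-known facts (for the second, cf. [Rei08] and [RS09]).

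**Fact 1.** *If $\phi(\alpha)=\beta$ for a morphism $\phi$, then $L(\beta)\subseteq L(\alpha)$.*

*Proof.* Every substitution $\sigma$ satisfies $\sigma(\beta)=(\sigma\circ\phi)(\alpha)$. □

**Fact 2.** *Every language in $\mathrm{ePAT}_{\mathrm{tf},\Sigma}$ is generated by a primitive pattern.*

*Proof.* Let $\alpha$ be a shortest pattern generating the language, and let $f(\alpha)=\alpha$. Suppose that $f(x)=e$ for some $x\in\mathrm{var}(\alpha)$. Deleting all occurrences of $x$ gives a shorter morphic image $\alpha'$ of $\alpha$ with $f(\alpha')=\alpha$. By Fact 1, $L(\alpha')=L(\alpha)$, a contradiction.

Thus $f$ erases no variable of $\alpha$. As $|f(\alpha)|=|\alpha|$, it maps each of them to a single variable, and as $f(\alpha)=\alpha$, it fixes each of them. □

## 3 On the Learnability of $\mathrm{ePAT}_{\mathrm{tf}}$

We now prove the main result of [Rei04], where it appears as Theorem 2.

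**Theorem 1 (Reidenbach).** *For every finite alphabet $\Sigma$ with at least three letters, $\mathrm{ePAT}_{\mathrm{tf},\Sigma}\in\text{LIM-TEXT}$.*

### 3.1 Proof of the Main Result

We define a family of substitutions, show how to decode the words they generate, and derive telltales and a strategy. Fix distinct letters $\mathtt{a},\mathtt{b},\mathtt{c}\in\Sigma$.

**Definition 1.** For $x\in X$ and $n\ge 1$, the substitution $\sigma_{x,n}$ is given by
$$
\sigma_{x,n}(x_j):=
\begin{cases}
\mathtt{c}, & x_j=x,\\
(\mathtt{a}\mathtt{b}^{jn+1}\mathtt{a})(\mathtt{a}\mathtt{b}^{jn+2}\mathtt{a})\cdots(\mathtt{a}\mathtt{b}^{jn+n}\mathtt{a}), & x_j\neq x.
\end{cases}
$$
For $x_j\ne x$ and $1\le k\le n$, we call $\mathtt{a}\mathtt{b}^{jn+k}\mathtt{a}$ the *$k$-th segment* of $x_j$. Note that the exponent $jn+k$ determines both $j$ and $k$.

**Lemma 1.** *Let $\gamma,\delta$ be patterns, $x\in X$ and $n\ge\max\{1,|\gamma|\}$. If a substitution $\tau$ satisfies $\tau(\gamma)=\sigma_{x,n}(\delta)$, then there is a morphism $f$ such that*
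$$f(\gamma)=\delta\qquad\text{and}\qquad |f(y)|_x=|\tau(y)|_{\mathtt{c}}\quad\text{for all } y\in X.$$

*Proof.* Let $w:=\sigma_{x,n}(\delta)$ and $\gamma=y_1\cdots y_m$ with $y_i\in X$. The factorisation $w=\tau(y_1)\cdots\tau(y_m)$ cuts $w$ in at most $n-1$ places. The occurrences of segments in $w$ do not overlap, so each cut splits at most one of them. Hence there is a $k\in\{1,\dots,n\}$ such that no occurrence of the $k$-th segment of any variable is split.

Let the *codeword* of $x$ be $\mathtt{c}$, and let the codeword of every other variable be its $k$-th segment. For $u\in\Sigma^*$, form a pattern $D(u)$ by reading $u$ from left to right and writing down, for each occurrence of a codeword, the corresponding variable.

Every maximal run of $\mathtt{b}$'s in $w$ is the interior of one of the segments displayed in Definition 1. Thus each occurrence of a variable in $\delta$ contributes its own codeword once, and $w$ has no other occurrences of codewords. This means $D(w)=\delta$.

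No cut splits a codeword: for segments this holds by the choice of $k$, and $\mathtt{c}$ is a single letter. Therefore
$$\delta=D(w)=D(\tau(y_1))\cdots D(\tau(y_m)).$$
So the morphism given by $f(y):=D(\tau(y))$ for $y\in X$ maps $\gamma$ to $\delta$. The second assertion holds since $D$ writes exactly one $x$ for each $\mathtt{c}$. □

A first consequence is the converse of Fact 1, which is known from [Fil88] and [JSSY95].

**Corollary 1.** *If $L(\beta)\subseteq L(\alpha)$, then $\phi(\alpha)=\beta$ for some morphism $\phi$.*

*Proof.* Let $n:=|\alpha|+1$. The word $\sigma_{x_1,n}(\beta)$ lies in $L(\alpha)$, so it equals $\tau(\alpha)$ for some substitution $\tau$. Apply Lemma 1. □

With every pattern $\alpha$ we associate the finite set
$$T_\alpha:=\{\sigma_{x,|\alpha|}(\alpha)\mid x\in\mathrm{var}(\alpha)\}\subseteq L(\alpha).$$
A second application of Lemma 1 shows that, for primitive $\alpha$, this set is a *telltale* in the sense of [Ang80]:

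**Lemma 2.** *Let $\alpha$ be a primitive pattern and $\beta$ any pattern. If $T_\alpha\subseteq L(\beta)\subseteq L(\alpha)$, then $L(\beta)=L(\alpha)$.*

*Proof.* By Corollary 1, there is a morphism $\phi$ with $\phi(\alpha)=\beta$. Since $T_\alpha\subseteq L(\beta)$, for each $x\in\mathrm{var}(\alpha)$ there is a substitution $\tau_x$ with
$$\tau_x(\phi(\alpha))=\sigma_{x,|\alpha|}(\alpha).$$
Apply Lemma 1 with $\gamma=\delta=\alpha$ and $\tau=\tau_x\circ\phi$. The resulting morphism $f$ fixes $\alpha$, so by primitivity it fixes every variable of $\alpha$. The second assertion of the lemma thus becomes
$$|\tau_x(\phi(y))|_{\mathtt{c}}=|y|_x\qquad\text{for all }x,y\in\mathrm{var}(\alpha).\tag{1}$$

Now define a morphism $\psi$ by
$$\psi(z):=\prod_{x\in\mathrm{var}(\alpha)}x^{|\tau_x(z)|_{\mathtt{c}}}\qquad(z\in X),$$
with the factors in order of increasing index. Letter counts add up under concatenation, so $|\psi(\eta)|_x=|\tau_x(\eta)|_{\mathtt{c}}$ for every pattern $\eta$ and every $x\in\mathrm{var}(\alpha)$.

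Let $y\in\mathrm{var}(\alpha)$. The word $\psi(\phi(y))$ consists of variables of $\alpha$, and by (1) it contains $y$ once and no other variable. Hence it equals $y$. Consequently $\psi(\beta)=\psi(\phi(\alpha))=\alpha$, and Fact 1 gives $L(\alpha)\subseteq L(\beta)$. □

It remains to turn the telltales into a strategy.

*Proof of Theorem 1.* Let $\alpha_0,\alpha_1,\dots$ be an effective enumeration of the primitive patterns. On input $t(0),\dots,t(m)$, the strategy returns $\alpha_i$ for the least $i\le m$ with
$$T_{\alpha_i}\subseteq\{t(0),\dots,t(m)\}\subseteq L(\alpha_i),\tag{2}$$
and it returns $x_1$ if there is no such $i$. This function is total and computable.

Let $t$ be a text for some $L\in\mathrm{ePAT}_{\mathrm{tf},\Sigma}$. Call $i$ *good* if $T_{\alpha_i}\subseteq L\subseteq L(\alpha_i)$. A good index exists by Fact 2, and every good index satisfies $L(\alpha_i)=L$ by Lemma 2.

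If $i$ is good, then (2) holds from the moment when all of the finitely many words of $T_{\alpha_i}$ have appeared. If $i$ is not good, then some word of $T_{\alpha_i}$ never appears, or some word outside $L(\alpha_i)$ eventually does. In both cases (2) fails for all large $m$. As only finitely many indices precede the least good index $i$, the strategy converges to $\alpha_i$. □

The proof also shows what the third letter is for. Segments can be decoded across a factorisation only if it has few cuts, which is why Lemma 1 is applied to $\alpha$ and not to the arbitrarily long pattern $\beta$. The number of $\mathtt{c}$'s, in contrast, is additive over every factorisation, so it can be distributed among the variables of $\beta$ to define $\psi$.

Our telltales contain one word per variable, as do those of [Rei04], but the words are longer. For a pattern of length $n$ in the variables $x_1,\dots,x_r$, they have length $O(rn^3)$ instead of $O(rn)$. This has no bearing on Theorem 1.
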